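# A Sharp Threshold for Rank Recovery with Trace-Norm Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Trace-norm regularization, or equivalently weight decay in a two-layer linear network, is the standard way to learn a low-rank model. Its estimation error is well understood, but much less is known about the rank it returns. Bach (2008) characterized rank consistency in fixed dimension and left the high-dimensional case open. We settle it for Gaussian designs with a regular covariance by giving a threshold with matching upper and lower constants. The threshold holds for ranks up to linear in the dimension and for signals within a constant factor of the noise level. For isotropic measurements of an $m\times m$ matrix of rank $r$, the critical sample size is $6rm-5r^2$, and the critical weight decay has a closed form. The proof rests on a result for arbitrary convex penalties: the estimator is exactly a proximal denoiser, applied to noise whose density is at most a polynomial factor times the Gaussian density.

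## 1 Introduction

Weight decay on a two-layer linear network penalizes the trace norm of the end-to-end matrix (Srebro et al., 2005). The rank of the solution is the number of features that the network keeps. When the data come from a rank-$r$ matrix, there are two natural questions: (1) how close is the solution to this matrix, and (2) when does it keep exactly $r$ features?

The first question has a satisfactory answer. For a $d_1\times d_2$ matrix and $d=d_1+d_2$, a constant times $rd$ Gaussian measurements give the minimax Frobenius error (Candès & Plan, 2011). For the second, Bach (2008) found a necessary condition and a nearly matching sufficient condition when the dimensions are fixed and $n\to\infty$. He left non-asymptotic versions to future work. The corresponding problem for sparse vectors was solved by Wainwright (2009).

The matrix problem has an additional obstacle. A sparse estimate with the correct support lies in a fixed subspace, so it can be constructed without the remaining covariates. A matrix estimate with the correct rank has singular vectors that depend on every covariate. Bounding this dependence in Frobenius norm loses a factor $\sqrt r$. To our knowledge, existing guarantees for the exact rank therefore need either order $r^2d$ samples or a signal that exceeds the noise level by a growing factor.

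**Main Contributions.** We answer the second question for Gaussian designs.

First, we identify a single number $\psi(\kappa)$ that decides rank recovery (Theorem 1). If it is below one and the signal exceeds a constant times the weight decay, the estimator has rank exactly $r$. If it is above one, the estimator cannot be both accurate and of rank $r$. For isotropic designs, the same condition rules out spurious features with no assumption on the signal strength (Theorem 2).

Second, we prove a Gaussian domination theorem for least squares with a convex penalty (Theorem 3). It transfers events of small probability from Gaussian denoising to regression. The events need not be stable under perturbation, so the theorem applies to the rank.

**Organization.** Section 2 reviews earlier work and Section 3 defines the estimator. Section 4 states and explains the results, and Section 5 concludes. The appendices contain the proofs.

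## 2 Related Works

**Rank of trace-norm estimators:** Koltchinskii et al. (2011) recover the rank with a different estimator, which soft-thresholds a linear statistic. Lee et al. (2015) give non-asymptotic sufficient conditions based on Frobenius error bounds. Vaiter et al. (2018) prove rank recovery for sufficiently small noise and regularization, given a nondegenerate dual certificate. Candès & Recht (2013) analyzed this certificate for isotropic Gaussian designs. Under a restricted isometry property with constant $\delta$, McRae (2024) bounds the rank by $(1+O(\delta^2))r$ when the regularization dominates the noise. Reaching $r$ requires $\delta\lesssim r^{-1/2}$, and hence order $r^2d$ Gaussian measurements. McRae & Zhang (2026) and Zhang (2026) give sharp conditions for error bounds on rank-restricted versions of the estimator. Stöger & Zhu (2025) remove the $r^2$ barrier for noiseless factorized gradient descent with known rank.

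**Exact characterizations of convex estimators:** Message passing and Gaussian comparison relate regression to denoising (Bayati & Montanari, 2012; Thrampoulidis et al., 2018; Celentano et al., 2023). The scalar equations in our Lemma 4 are sample versions of their fixed-point equations. These results describe averaged quantities, and do not by themselves exclude one extra singular value. Bellec & Zhang (2023) prove normality of one-dimensional projections of debiased estimators. Our proof of Theorem 3 is a Kac–Rice computation. Zhou (2014) used a related change of variables for the Lasso with fixed design, and Asgari et al. (2025) applied Kac–Rice formulas to empirical risks at exponential precision.

**Comparison with Bach (2008):** Bach's sufficient condition is $\psi(0)<1$ and his necessary condition is $\psi(0)\le1$. Theorem 1 replaces $0$ by an explicit $\kappa$ that accounts for dimension, sample size and noise. For an infinitely strong signal, this value comes from the certificate computation of Wainwright (2009) and Candès & Recht (2013). Our work is to show that it remains the threshold down to the noise level.

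## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the trace norm, and $s_i(\cdot)$ for the $i$-th largest singular value. The standard Gaussian measure is $\gamma$. Let $d=d_1+d_2$ and $p=d_1d_2$.

The target $\Theta^*\in\mathbb R^{d_1\times d_2}$ has rank $r$ and compact singular value decomposition $USV^\top$. Put $s_r=s_r(\Theta^*)$ and $E=UV^\top$. For any matrix $M$, let
$$M_\perp=(I-UU^\top)M(I-VV^\top),\qquad M_T=M-M_\perp .$$
The matrices $M_T$ form the tangent space $T$. They have rank at most $2r$, and $T$ has dimension $k=r(d-r)$. For an operator $\Sigma$ on matrices, $\Sigma_{TT}$, $\Sigma_{\perp T}$ and so on denote its blocks with respect to $T\oplus T^\perp$.

### 3.2 Trace Norm and Weight Decay

Given samples $(A_i,y_i)$ and $\lambda>0$, we study
$$\hat\Theta\in\arg\min_\Theta\ \frac1{2n}\sum_{i=1}^n\big(y_i-\langle A_i,\Theta\rangle\big)^2+\lambda\|\Theta\|_* ,$$
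with ties broken by least Frobenius norm. Writing $\Theta=W_2W_1$ with hidden width at least $\min(d_1,d_2)$, and using the penalty $\frac\lambda2(\|W_1\|_F^2+\|W_2\|_F^2)$, gives the same optimal products.

## 4 Theoretical Analysis of Rank Recovery

### 4.1 Setup

**Assumption 1 (Data distribution).** The $A_i$ are i.i.d. $\mathcal N(0,\Sigma)$. Each $y_i$ is $\langle A_i,\Theta^*\rangle$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma\ge0$. The rank satisfies $1\le r\le\min(d_1,d_2)/2$.

**Assumption 2 (Regular covariance).** Each of the operators $\Sigma$, $\Sigma^{-1}$ and $(\Sigma_{TT})^{-1}$ increases the spectral norm by a factor of at most $L$.

Assumption 2 places the eigenvalues of $\Sigma$ in $[1/L,L]$. It holds with $L=1$ for $\Sigma=I$. It also holds for $\Sigma M=\Sigma_1M\Sigma_2$ when the factors and their inverses are bounded. In that case $\Sigma_{TT}^{-1}=\Sigma^{-1/2}P_{T'}\Sigma^{-1/2}$ on $T$, where $P_{T'}$ projects onto the tangent space at $\Sigma^{1/2}\Theta^*$.

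Define
$$\Gamma=\Sigma_{\perp T}\Sigma_{TT}^{-1}E,\qquad r_\Sigma=\langle E,\Sigma_{TT}^{-1}E\rangle\in[r/L,Lr].$$
Let $N$ be a centered Gaussian matrix in $T^\perp$ with covariance $\Sigma_{\perp\perp}-\Sigma_{\perp T}\Sigma_{TT}^{-1}\Sigma_{T\perp}$. The threshold is described by
$$\psi(x)=\mathbb E\|\Gamma+xN\|,\qquad \kappa^2=\frac{r_\Sigma}{n-k}+\frac{\sigma^2(n-k)}{n^2\lambda^2},$$
with the convention $\kappa=\psi(\kappa)=\infty$ when $n\le k$. Finally, let
$$\ell=nd\Big(1+\frac{\sigma+\|\Theta^*\|_F}{\lambda}\Big).$$
Our failure probabilities have the form $\ell^Ce^{-cd}$, which tends to zero when $d\to\infty$ and $\log\ell=o(d)$.

### 4.2 The Sharp Threshold

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on $\varepsilon$ and $L$, such that the following hold with probability at least $1-\ell^Ce^{-cd}$.*

*(a) If $\psi(\kappa)\le1-\varepsilon$ and $s_r\ge C\lambda$, then $\operatorname{rank}\hat\Theta=r$ and $\|\hat\Theta-\Theta^*\|\le C\lambda$.*

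*(b) If $\psi(\kappa)\ge1+\varepsilon$, then $\operatorname{rank}\hat\Theta>r$ or $\|\hat\Theta-\Theta^*\|>c\,s_r$.*

Suppose Bach's condition $\|\Gamma\|<1$ holds with a constant margin. Then part (a) applies as soon as $n\gtrsim rd$ and $s_r\gtrsim\lambda\gtrsim\sigma\sqrt{d/n}$. The condition number of $\Theta^*$ enters only through $\ell$.

For $\Sigma=I$ the threshold is explicit. Let
$$\omega=\sqrt{d_1-r}+\sqrt{d_2-r}.$$
Then $\Gamma=0$, $r_\Sigma=r$, and $\psi(x)=(1+o(1))\,\omega x$ as $d\to\infty$. The condition $\omega\kappa<1$ is equivalent to
$$n>n_*:=k+r\omega^2\qquad\text{and}\qquad\lambda>\lambda_*:=\frac{\sigma\omega\,(n-k)}{n\sqrt{n-n_*}} .$$
For $m\times m$ matrices, $n_*=6rm-5r^2$. When $n$ is below $n_*$ by a fixed factor, no prescribed weight decay gives an accurate estimate of the correct rank. The proof is in Appendix B.2.

### 4.3 Weak Signals under Isotropic Designs

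Theorem 1(a) assumes that every feature is strong enough to survive. For isotropic designs, spurious features are removed at the same threshold whatever the singular values are.

**Theorem 2.** *Suppose Assumption 1 holds with $\Sigma=I$, and $\omega\kappa\le1-\varepsilon$. There are $c,C>0$, depending only on $\varepsilon$, such that with probability at least $1-\ell^Ce^{-cd}$,*
$$\operatorname{rank}\hat\Theta\le r\qquad\text{and}\qquad\|\hat\Theta-\Theta^*\|\le C\lambda .$$

By Weyl's inequality, $\hat\Theta$ keeps at least as many features as $\Theta^*$ has singular values above $C\lambda$. If $\sigma>0$ and $n$ exceeds $n_*$ by a fixed factor, we can take $\lambda\asymp\sigma\sqrt{d/n}$. The spectral error is then $O(\sigma\sqrt{d/n})$, a factor $\sqrt r$ smaller than what the minimax Frobenius bound implies. The proof is in Appendix B.3.

### 4.4 Gaussian Domination for Convex Penalties

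Both results follow from a statement that does not involve matrices.

Let $\tilde X=[X,\xi]\in\mathbb R^{n\times(p+1)}$ have i.i.d. $\mathcal N(0,1/n)$ entries, and let $f:\mathbb R^p\to\mathbb R$ be convex and coercive. Let $\hat h$ minimize $\frac12\|\sigma\xi-Xh\|^2+f(h)$, with ties broken by a fixed strongly convex quadratic. Put $w=(-\hat h,\sigma)$, and let $\rho=\tilde Xw$ be the residual.

**Theorem 3.** *Fix $b,R>0$, and let $\zeta$ be uniform on $[0,1]$ and independent of $\tilde X$. Define*
$$\eta=\frac{b\|\rho\|}{\sqrt n}\,e^{\zeta/(p+1)},\qquad \tilde G=\frac{b\tilde X^\top\rho-w}{\eta},$$
$$\mathcal E=\Big\{\rho\ne0,\ \ \Big|\log\frac{\|w\|^2}{b^2\|\rho\|^2}\Big|<\frac1{\sqrt n},\ \ \|X^\top\rho\|<R\|\rho\|\Big\}.$$
*For every Borel set $B\subset\mathbb R^{p+1}\times(0,\infty)$ with sections $B_t\subset\mathbb R^{p+1}$,*
$$\Pr\big[(\tilde G,\eta)\in B,\ \mathcal E\big]\le15\sqrt n\,(p+1)(1+bR^2)\int_0^\infty\gamma(B_t)\,\frac{dt}t .$$

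Let $G$ consist of the first $p$ coordinates of $\tilde G$. Since $X^\top\rho\in\partial f(\hat h)$, the definition says that $\hat h=\operatorname{prox}_{bf}(\eta G)$ exactly. Some $b$ in a fine grid always matches $\|w\|/\|\rho\|$. A union bound then gives $G$ any property that a Gaussian vector has with overwhelming probability.

The proof writes the density of the solution as a Wishart density times an expected determinant. The determinant has an upper bound in which the Hessian of $f$ appears only through the Jacobian of the proximal map. All exponentially large factors then cancel. The details are in Appendix A.

## 5 Conclusion

We have determined when trace-norm regularization returns the correct rank under Gaussian designs with regular covariance. The constants in the sample size and weight decay are sharp, while the constant in $s_r\ge C\lambda$ is not. Our results concern the minimizer rather than a training trajectory. The proof uses Gaussianity in an essential way, so rank-one and entrywise measurements are not covered.

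---

## A Proof of Gaussian Domination

The standard facts (T1)–(T4) are listed in Appendix C.

**Proof of Theorem 3.** Assume first that $f$ is smooth and strongly convex. For $h\in\mathbb R^p$ and $u=(u',u_0)\in\mathbb R^p\times\mathbb R$, write
$$w=(-h,\sigma),\quad\tau=\|w\|,\quad q=\langle u,w\rangle,\quad x=\frac{\tau^2}{b^2q},\quad Q=\nabla^2f(h).$$
Let $\mathcal O$ be the open set of pairs $(h,u)$ with $q>0$, $|\log x|<n^{-1/2}$ and $\|u'\|^2<R^2q$. Then $\mathcal E$ is the event $(\hat h,\tilde X^\top\rho)\in\mathcal O$.

**The law at a fixed point.** Fix $h$ with $w\neq0$, and let $u=\tilde X^\top\tilde Xw$. Then $q=\|\tilde Xw\|^2\sim\tau^2\chi^2_n/n$. The component of $u$ along $w/\tau$ is $q/\tau$. Given $\tilde Xw$, the orthogonal component is $\mathcal N(0,(q/n)I_p)$. Hence $u$ has density
$$\pi_h(u)=\frac{\tau}{\Gamma(n/2)}\Big(\frac n{2\tau^2}\Big)^{n/2}q^{n/2-1}\Big(\frac n{2\pi q}\Big)^{p/2}\exp\Big(-\frac{n\|u\|^2}{2q}\Big),\qquad q>0,\tag{1}$$
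where $\Gamma(\cdot)$ is the Gamma function.

Split $\mathbb R^n$ into the direction of $\tilde Xw$ and its orthogonal complement. Given $u$, the matrix $\tilde X^\top\tilde X$ is then distributed as $uu^\top/q$ plus the Gram matrix of $n-1$ independent $\mathcal N(0,(I-ww^\top/\tau^2)/n)$ rows.

**The expected determinant.** Let $M=Q+u'u'^\top/q$. For $M'\succ0$, the mean of
$$\det(M'+aa^\top)=(1+a^\top M'^{-1}a)\det M'$$
increases with the covariance of the centered vector $a$. We may therefore raise the covariance of each of the $n-1$ rows to $I/n$. Diagonalizing $M$, expanding in principal minors and using (T3) gives
$$\mathbb E\big[\det(Q+X^\top X)\mid u\big]\le\sum_{j=0}^{\min(p,n-1)}\frac{(n-1)!}{(n-1-j)!\,n^j}\,\mathsf e_{p-j}(M),$$
where $\mathsf e_i(M)$ is the $i$-th elementary symmetric polynomial of the eigenvalues. With $i=n-1-j$,
$$\frac{(n-1)!\,b^j}{i!\,n^j}=\frac{n!}{n^n}\,b^{n-1}\frac{(n/b)^i}{i!}\le\frac{n!}{n^n}\,b^{n-1}e^{n/b}.$$
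Also,
$$\sum_{j=0}^pb^{-j}\mathsf e_{p-j}(M)=\det(M+I/b)\le\big(1+b\|u'\|^2/q\big)\det(Q+I/b).$$
On $\mathcal O$ we conclude that
$$\mathbb E\big[\det(Q+X^\top X)\mid u\big]\le D(h):=\frac{n!}{n^n}\,b^{n-1-p}e^{n/b}(1+bR^2)\det(I+bQ).\tag{2}$$

**The density of the solution.** The gradient of the objective, $h\mapsto\nabla f(h)-X^\top\tilde Xw$, is a diffeomorphism of $\mathbb R^p$ with derivative $Q+X^\top X$. Let $h_v$ be the preimage of $v$, so that $h_0=\hat h$. Let $u_v=\tilde X^\top\tilde X(-h_v,\sigma)$.

Take a continuous $\chi\ge0$ with compact support in $\mathcal O$. Integrate $\chi(h_v,u_v)$ against a nonnegative test function of $v$, change variables from $v$ to $h$, and take expectations using (1) and (2). This shows that for almost every $v$,
$$\mathbb E\,\chi(h_v,u_v)\le\iint\chi(h,u)\,D(h)\,\pi_h(u)\Big|_{u'=\nabla f(h)-v}\,dh\,du_0 .$$
Both sides are continuous in $v$, so the inequality holds at $v=0$.

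Now set $u'=\nabla f(h)$. The map
$$(h,u_0)\mapsto W=bu-w=\big(h+b\nabla f(h),\ bu_0-\sigma\big)$$
is a diffeomorphism with Jacobian $b\det(I+bQ)$. The law of $W$ at the solution, restricted to $\mathcal E$, therefore has density at most
$$\frac{n!}{n^n}\,b^{n-2-p}e^{n/b}(1+bR^2)\,\pi_h(u).\tag{3}$$

**The cancellation.** Let $\varphi_t$ be the density of $\mathcal N(0,t^2I_{p+1})$, and let $\eta_0=b\sqrt{q/n}$, which is a function of $W$. From $\|W\|^2=b^2\|u\|^2-2bq+\tau^2$ we get
$$\frac{n\|u\|^2}{2q}=\frac{\|W\|^2}{2\eta_0^2}+\frac nb-\frac{nx}2 .$$
Substituting (1) into (3) turns the bound into
$$(1+bR^2)\sqrt{\frac{2\pi x}n}\ \frac{(n/2)^{n/2}}{\Gamma(n/2)}\ \frac{n!}{n^n}\ x^{-n/2}e^{nx/2}\ \varphi_{\eta_0}(W).$$
Stirling's bounds give $\Gamma(z)\ge\sqrt{2\pi}\,z^{z-1/2}e^{-z}$ and $n!\le e\sqrt n\,(n/e)^n$. The last display is thus at most
$$(1+bR^2)\,e\sqrt{nx/2}\ \exp\Big(\frac n2(x-1-\log x)\Big)\varphi_{\eta_0}(W).$$
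On $\mathcal O$ we have $x\le e$ and $x-1-\log x\le(\log x)^2\le1/n$. So the density is at most $e^2\sqrt{n/2}\,(1+bR^2)\,\varphi_{\eta_0}(W)$.

Given $\tilde X$, the variable $\eta$ has density $(p+1)/t$ on $[\eta_0,\eta_0e^{1/(p+1)}]$. On this interval, $\varphi_{\eta_0}\le e\,\varphi_t$. Since $e^3/\sqrt2<15$, the pair $(W,\eta)$ has density at most
$$15\sqrt n\,(p+1)(1+bR^2)\,\varphi_t(W)/t$$
on $\mathcal E$. This is the claim, because $\tilde G=W/\eta$.

**General penalties.** Mollify $f$, and add $a>0$ times the tie-breaking quadratic. Let the mollification scale tend to zero, and then let $a\to0$. For every $\tilde X$, the minimizers converge to $\hat h$. The bound does not depend on the penalty, and $\mathcal E$ is defined by open conditions. Fatou's lemma therefore gives the claim for open $B$. Outer regularity of $\gamma\otimes dt/t$ extends it to Borel sets. $\square$

## B Proofs of Rank Recovery

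We use a small constant $\delta>0$, chosen at the end of each proof. Constants in $O(\cdot)$ depend only on $L$, while $c$ and $C$ may also depend on $\delta$ and $\varepsilon$. We may assume that $d$ is large in terms of these parameters, since otherwise the probability bounds are vacuous. In particular, $1/p$ is negligible compared with $\delta$.

Let $\mathcal Xh=n^{-1/2}(\langle A_i,h\rangle)_{i\le n}$. Then $\mathcal X=X\Sigma^{1/2}$, and the labels divided by $\sqrt n$ are $y=\mathcal X\Theta^*+\sigma\xi$, with $[X,\xi]$ as in Theorem 3. Put
$$h=\hat\Theta-\Theta^*,\qquad\rho=y-\mathcal X\hat\Theta,\qquad Z=\mathcal X^*\rho/\lambda\in\partial\|\hat\Theta\|_* .$$

### B.1 Reduction to Denoising

**Lemma 4.** *Let $\mathcal G_\eta\subset\mathbb R^{d_1\times d_2}\times\mathbb R$, $\eta>0$, be a jointly Borel family with $\gamma(\mathcal G_\eta)\ge1-Ce^{-cd}$. With probability at least $1-\ell^Ce^{-cd}$, we have $\|\tilde X\|<3d$ and the following holds. If $\|\rho\|\ge\lambda/(6Ld)$, and in particular if $\|Z\|\ge1/2$, then there are $b,\eta>0$ and $(G,g)\in\mathcal G_\eta$ such that*
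$$H=h/\eta,\qquad\alpha=b\lambda/\eta,\qquad\bar\sigma=\sigma/\eta=\sigma\alpha/(b\lambda)$$
*satisfy*
$$\Sigma H+\alpha Z=\Sigma^{1/2}G,\tag{4}$$
$$n\approx\bar\sigma^2+\langle H,\Sigma H\rangle,\qquad \frac nb\approx\bar\sigma^2+\bar\sigma g-\alpha\langle Z,H\rangle,\qquad\alpha\approx\frac{\lambda\sqrt n}{\|\rho\|}.\tag{5}$$
*Here $\approx$ means equality up to a factor $1+O(1/p)$.*

**Proof.** By (T1), $\|\tilde X\|<3d$ except with probability $2e^{-d/2}$. On this event $\|\mathcal X\|\le3\sqrt L\,d$, so $\|Z\|\ge1/2$ implies the stated lower bound on $\|\rho\|$.

Apply Theorem 3 with $f(\cdot)=\lambda\|\Theta^*+\Sigma^{-1/2}\cdot\|_*$ and $R=3d$, so that $\hat h=\Sigma^{1/2}h$. Comparing the objective at $\hat\Theta$ and $\Theta^*$ gives
$$\lambda\|\hat\Theta\|_*\le\tfrac12\sigma^2R^2+\lambda\|\Theta^*\|_*,$$
and hence $\|w\|\le\lambda\ell^C$. Also $\lambda/(6Ld)\le\|\rho\|\le R\|w\|$. Therefore both $\|w\|/\|\rho\|$ and $\|w\|/\lambda$ lie in $[\ell^{-C},\ell^C]$.

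Choose $\log b$ to be the point of $(n+p)^{-1}\mathbb Z$ nearest to $\log(\|w\|/\|\rho\|)$. Then $\mathcal E$ holds and $\eta/\lambda\in[\ell^{-C},\ell^C]$. Let $B_t$ be the complement of $\mathcal G_t$ for $t$ in this range, and empty otherwise. A union bound over the at most $\ell^C$ possible values of $b$ shows that $\tilde G=(G,g)\in\mathcal G_\eta$ with the stated probability.

The definition of $\tilde G$ gives (4) and $b\langle\xi,\rho\rangle=\sigma+\eta g$. The first and third relations in (5) follow from $\sqrt n\,\eta\approx b\|\rho\|\approx\|w\|$. For the second, multiply the identity $\|\rho\|^2=\sigma\langle\xi,\rho\rangle-\lambda\langle Z,h\rangle$ by $b/\eta^2$. $\square$

### B.2 The Sharp Threshold

Call the solution *aligned* if
$$\operatorname{rank}\hat\Theta\le r,\qquad\|h_\perp\|\le\delta\|h\|,\qquad\|Z_T-E\|\le\delta .$$
We need three lemmas. The first gives two ways to verify alignment.

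**Lemma 5.** *Let $Z\in\partial\|\hat\Theta\|_*$ and $h=\hat\Theta-\Theta^*$.*

*(i) If $\operatorname{rank}\hat\Theta\le r$ and $\|h\|\le as_r$ with $a\le1/2$, then $\|h_\perp\|\le2a\|h\|$ and $\|Z_T-E\|\le8a$.*

*(ii) If $\|Z_\perp\|\le1-\varepsilon/4$ and $\|Z_T-E\|\le a\le\varepsilon/8$, then $\operatorname{rank}\hat\Theta\le r$ and $\|h_\perp\|\le16a\|h\|/\varepsilon$.*

The second shows that an aligned solution obeys the threshold formula.

**Lemma 6.** *Let $\delta$ be small enough in terms of $L$. With probability at least $1-\ell^Ce^{-cd}$, if the solution is aligned, then*
$$n>k,\qquad\|h\|=O(\lambda),\qquad\|Z_\perp\|=\psi(\kappa)+O(\delta).$$

The third treats very strong signals. Let $Z(t)$ be the matrix $Z$ obtained when $\Theta^*$ is replaced by $t\Theta^*$, with the same design and noise.

**Lemma 7.** *Suppose $\psi(\kappa)\le1-\varepsilon$ and $s_r\ge\lambda$. With probability at least $1-Ce^{-cd}$, the map $t\mapsto Z(t)$ is $\ell^C$-Lipschitz, and there is a matrix $Z^\circ$ with*
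$$Z^\circ_T=E,\qquad\|Z^\circ_\perp\|\le1-3\varepsilon/4,\qquad\|Z(t)-Z^\circ\|\le\ell^C/\sqrt t\quad\text{for all }t\ge1 .$$

**Proof of Theorem 1.** Choose $\delta$ so that the $O(\delta)$ term in Lemma 6 is at most $\varepsilon/2$ in absolute value.

For (b), suppose $\operatorname{rank}\hat\Theta\le r$ and $\|h\|\le\delta s_r/8$. The solution is aligned by Lemma 5(i). Lemma 6 gives $n>k$ and $\psi(\kappa)\le\|Z_\perp\|+\varepsilon/2\le1+\varepsilon/2$, a contradiction.

For (a), put $a=\delta\varepsilon/16$, and consider the property
$$\|Z(t)_T-E\|\le a/2,\qquad\|Z(t)_\perp\|\le1-\varepsilon/2.\tag{6}$$
By Lemma 7, there is a deterministic grid $t_0>t_1>\dots>t_J=1$, with $t_0\le\ell^C$ and $1\le J\le\ell^C$, such that (6) holds at $t_0$ and $\|Z(t_j)-Z(t_{j+1})\|\le a/4$. Scaling $\Theta^*$ does not change $T$, $\psi$ or $\kappa$. By a union bound, Lemma 6 holds at every grid point.

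Suppose (6) holds at $t_j$. At $t_{j+1}$ we then have $\|Z_T-E\|\le a$ and $\|Z_\perp\|\le1-\varepsilon/4$, so the solution is aligned by Lemma 5(ii). Lemma 6 gives $\|Z_\perp\|\le1-\varepsilon/2$ and $\|h\|=O(\lambda)$. Lemma 5(i) then gives $\|Z_T-E\|=O(\lambda/s_r)$, which is at most $a/2$ when $s_r\ge C\lambda$. Thus (6) holds at $t_{j+1}$.

The last step of this induction shows that, at $t=1$, $\operatorname{rank}\hat\Theta\le r$ and $\|h\|=O(\lambda)<s_r$. The rank is therefore exactly $r$. $\square$

#### B.2.1 Proofs of Lemmas 5, 6 and 7

Let $P=I-UU^\top$ and $P'=I-VV^\top$.

**Proof of Lemma 5.** Write $\hat\Theta=\hat U\hat S\hat V^\top$ and $Z=\hat U\hat V^\top+Z'$ as in (T4).

(i) By Weyl's inequality, $\hat\Theta$ has rank $r$ and $s_r(\hat\Theta)\ge s_r/2$. With $\hat\Theta^+$ the pseudoinverse,
$$h_\perp=P\hat\Theta\hat\Theta^+\hat\Theta P'=Ph\,\hat\Theta^+hP',$$
which gives the first bound.

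For the second we use the Sylvester equation argument of Li (1995). The matrix $\Delta=\hat V^\top V-\hat U^\top U$ satisfies
$$\hat S\Delta+\Delta S=\hat U^\top hV-\hat V^\top h^\top U .$$
Both $\hat S$ and $S$ are positive definite, so $\|\Delta\|\le2\|h\|/s_r\le2a$. Moreover, $Z'V=-Z'h^\top US^{-1}$ and $(I-\hat U\hat U^\top)U=-(I-\hat U\hat U^\top)hVS^{-1}$ both have norm at most $a$. Hence
$$\|ZV-U\|=\|\hat U\Delta+Z'V-(I-\hat U\hat U^\top)U\|\le4a .$$
By symmetry, $\|Z^\top U-V\|\le4a$. The claim follows from $Z_T-E=(Z-E)VV^\top+UU^\top(Z-E)P'$.

(ii) We have $\|PZ\|\le\|Z_\perp\|+a\le1-\varepsilon/8$. Thus $s_{r+1}(Z)<1$, and so $\operatorname{rank}\hat\Theta\le r$. Since $\hat\Theta=ZZ^\top\hat\Theta$ and $\hat\Theta P'=hP'$,
$$h_\perp=PZZ^\top P\,h_\perp+PZZ^\top UU^\top hP'.$$
The bounds $\|Z^\top U-V\|\le a$ and $\|PZV\|\le a$ give $\|PZZ^\top U\|\le2a$. Therefore $(\varepsilon/8)\|h_\perp\|\le2a\|h\|$. $\square$

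For the next two proofs, define $\mathcal KM=M_\perp-\Sigma_{\perp T}\Sigma_{TT}^{-1}M_T$. Then $\|\mathcal KM\|=O(\|M\|)$, and $\mathcal K\Sigma$ vanishes on $T$. If $A\sim\mathcal N(0,\Sigma)$, then $\mathcal KA$ is distributed as $N$ and is independent of $A_T$.

**Proof of Lemma 6.** Put $F=(\Sigma^{1/2}G)_T$ and $N=\mathcal K\Sigma^{1/2}G$. Let $\mathcal G$ be the set on which the conclusion (10) of Lemma 8 holds and
$$|g|\le\delta\sqrt d,\quad\|\Sigma^{1/2}G\|=O(\sqrt d),\quad|\langle F,\Sigma_{TT}^{-1}F\rangle-k|\le\delta k,\quad|\langle F,\Sigma_{TT}^{-1}E\rangle|\le\delta\sqrt{rd}.$$
Under $\gamma$, the two inner products are $\chi^2_k$ and $\mathcal N(0,r_\Sigma)$, and $k\ge d/2$. So $\gamma(\mathcal G)\ge1-Ce^{-cd}$ by (T1) and (T2). Alignment implies $\|Z\|\ge1-\delta$, so Lemma 4 applies with $\mathcal G_\eta=\mathcal G$.

*The normal component.* By (4), $\|H\|=O(\alpha+\sqrt d)$. Applying $\mathcal K$ to (4) gives
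$$Z_\perp=\Gamma+N/\alpha+\Sigma_{\perp T}\Sigma_{TT}^{-1}(Z_T-E)-\mathcal K\Sigma H_\perp/\alpha .$$
By alignment and (10),
$$\|Z_\perp\|=\psi(1/\alpha)+O(\delta)\big(1+\sqrt d/\alpha\big).$$
Now $\|Z_\perp\|\le1$, and $\sqrt d/\alpha=O(\psi(1/\alpha))$ by Lemma 8. For small $\delta$ this forces $\sqrt d=O(\alpha)$. Consequently,
$$\|H\|=O(\alpha),\qquad k=O(\alpha^2r),\qquad\|Z_\perp\|=\psi(1/\alpha)+O(\delta).\tag{7}$$

*The tangent component.* The matrix $H_\perp=\hat\Theta_\perp/\eta$ has rank at most $r$ and norm $O(\delta\alpha)$. The matrix $Z_T-E$ has rank at most $2r$ and norm at most $\delta$. Projecting (4) onto $T$ therefore gives
$$\|H-\Sigma_{TT}^{-1}(F-\alpha E)\|_F=O(\delta\alpha\sqrt r).$$
We also have $|\langle Z-E,H\rangle|\le\|Z_T-E\|_*\|H\|+\|H_\perp\|_*=O(\delta\alpha r)$. By the definition of $\mathcal G$,
$$\langle H,\Sigma H\rangle=k+\alpha^2r_\Sigma(1+O(\delta)),\qquad-\alpha\langle Z,H\rangle=\alpha^2r_\Sigma(1+O(\delta)).$$

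*The scalar equations.* Substitute these into (5), and use $\bar\sigma|g|=O(\delta)(\bar\sigma^2+\alpha^2)$. Both $n-k$ and $n/b$ then equal $(\bar\sigma^2+\alpha^2r_\Sigma)(1+O(\delta))$. In particular $n>k$ and $k=O(n-k)$, so
$$b=\frac n{n-k}(1+O(\delta))=O(1),\qquad\|h\|=O(\eta\alpha)=O(b\lambda)=O(\lambda).$$
Inserting $\bar\sigma=\sigma\alpha/(b\lambda)$ into the equation for $n-k$ yields $\alpha^2\kappa^2=1+O(\delta)$. Since $\psi$ is $O(\sqrt d)$-Lipschitz, $\psi(1/\alpha)=\psi(\kappa)+O(\delta)$. Together with (7), this proves the lemma. $\square$

**Proof of Lemma 7.** By Lemma 8, $\psi(\kappa)\le1$ implies $\kappa^2d=O(1)$, and hence $rd=O(n-k)$. Let $\mathcal X_T$ be the restriction of $\mathcal X$ to $T$. By (T1), with probability $1-Ce^{-cd}$ its least singular value is at least $c$, and $\|\tilde X\|<3d$.

Let $h^\circ$ minimize $\frac12\|\sigma\xi-\mathcal Xh\|^2+\lambda\langle E,h\rangle$ over $h\in T$. Then $\|h^\circ\|_F\le\lambda\ell^C$. Its residual is
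$$\rho^\circ=\sigma\Pi\xi+\lambda\mathcal X_T(\mathcal X_T^*\mathcal X_T)^{-1}E,$$
where $\Pi$ projects onto the orthogonal complement of the range of $\mathcal X_T$. The two terms are orthogonal. By (T3), their squared norms are distributed as $\sigma^2\chi^2_{n-k}/n$ and $\lambda^2nr_\Sigma/\chi^2_{n-k+1}$. Thus $x=\|\rho^\circ\|/(\lambda\sqrt n)$ is within any fixed relative error of $\kappa$, with probability $1-Ce^{-cd}$.

The matrix $Z^\circ=\mathcal X^*\rho^\circ/\lambda$ satisfies $Z^\circ_T=E$. Given $\mathcal X_T$ and $\xi$, the component $Z^\circ_\perp$ is distributed as $\Gamma+xN$. Lemma 8 now gives $\|Z^\circ_\perp\|\le1-3\varepsilon/4$ with the required probability. In particular, $\|Z^\circ\|=1$.

The residual $\rho(t)$ is the projection of $y(t)=t\mathcal X\Theta^*+\sigma\xi$ onto the convex set $\{\rho':\|\mathcal X^*\rho'\|\le\lambda\}$. Indeed, for $\rho'$ in this set,
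$$\langle y-\rho,\rho'-\rho\rangle=\langle\hat\Theta,\mathcal X^*\rho'\rangle-\lambda\|\hat\Theta\|_*\le0 .$$
Projections are nonexpansive, which proves the Lipschitz claim. Taking $\rho'=\rho^\circ$ and using $\sigma\xi=\rho^\circ+\mathcal Xh^\circ$ gives, with $Z=Z(t)$,
$$\|\rho(t)-\rho^\circ\|^2\le\lambda\langle Z_T-E,h^\circ\rangle-t\lambda\langle E-Z,\Theta^*\rangle .$$
For each singular pair $u_i,v_i$ of $\Theta^*$, both $\|Zv_i-u_i\|^2$ and $\|Z^\top u_i-v_i\|^2$ are at most $2(1-u_i^\top Zv_i)$. Hence $\langle E-Z,\Theta^*\rangle\ge\frac14s_r\|Z_T-E\|_F^2$. Maximizing over the value of $\|Z_T-E\|_F$, we obtain
$$\|\rho(t)-\rho^\circ\|^2\le\frac{\lambda\|h^\circ\|_F^2}{t\,s_r}\le\frac{\lambda^2\ell^C}t .$$
Applying $\mathcal X^*/\lambda$ finishes the proof. $\square$

### B.3 Weak Signals under Isotropic Designs

**Proof of Theorem 2.** Let $\nu=n-k$, and take $\delta$ to be a small absolute constant times $\varepsilon^3$. Since $r\le\min(d_1,d_2)/2$, we have $\omega^2\ge d$. The hypothesis then gives
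$$k\le rd\le r\omega^2\le(1-\varepsilon)\nu,\qquad\nu\ge n/2.\tag{8}$$

**The good set.** Put $Y=\Theta^*/\eta+G$. Let $\mathcal G_\eta$ be defined by
$$|g|\le\delta\sqrt d,\quad\|G\|=O(\sqrt d),\quad\|G_\perp\|\le(1+\delta)\omega,\quad\|G_T\|_F^2\le(1+\delta)k,\quad|\langle E,G\rangle|\le\delta\sqrt{rd},$$
$$s_{r+1}(Y)\le(1+\delta)\omega,\qquad\sum_{i>r}s_i(Y)^2\le\|G\|_F^2-(1-\delta)k .$$
We claim that $\gamma(\mathcal G_\eta)\ge1-Ce^{-cd}$. The first line is covered by (T1) and (T2).

For the second line, let $P_Y$ project onto the orthogonal complement of the range of $YV$, and set $G'=P_YY=P_YGP'$. Then $Y-G'$ has rank at most $r$. Given $GV$, the matrix $G'$ is a standard Gaussian $(d_1-r)\times(d_2-r)$ matrix in suitable bases. Moreover,
$$\|G\|_F^2-\|G'\|_F^2=\|GV\|_F^2+\|(I-P_Y)GP'\|_F^2\sim\chi^2_k .$$
The second line now follows from the Eckart–Young theorem, (T1) and (T2).

Apply Lemma 4 with this family at every $\lambda_j=(1+\delta)^j\lambda\le\lambda\ell^C$. Equation (4) reads $\hat\Theta/\eta+\alpha Z=Y$. By (T4), $\hat\Theta/\eta$ has singular values $(s_i(Y)-\alpha)_+$, and $\alpha Z$ has singular values $\min(s_i(Y),\alpha)$.

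**A forbidden interval.** We show that at no $\lambda_j$ can $\alpha$ lie in $[(1+\delta)\omega,(1+5\delta)\omega]$. Suppose it does. Put $M=\|H\|_F^2$ and $\mu=-\alpha\langle Z,H\rangle$. We first prove that
$$M\le k+r\alpha^2+O(\delta n),\qquad\mu\le r\alpha^2+O(\delta n),\qquad2\mu-M\le r\alpha^2-k+O(\delta n).\tag{9}$$

- The matrix $E+G_\perp/\alpha$ lies in $\partial\|\Theta^*\|_*$. Monotonicity of the subdifferential and $H=G-\alpha Z$ give $M\le\langle G_T-\alpha E,H\rangle$. Hence $M\le\|G_T-\alpha E\|_F^2$, as in Oymak & Hassibi (2016).
- Monotonicity with the subgradient $E$ gives $\mu\le-\alpha\langle E,H\rangle=\alpha^2\langle E,Z\rangle-\alpha\langle E,G\rangle$, and $\langle E,Z\rangle\le r$.
- Finally, $2\mu-M=\|\alpha Z\|_F^2-\|G\|_F^2\le r\alpha^2+\sum_{i>r}s_i(Y)^2-\|G\|_F^2$.

These three bounds and the definition of $\mathcal G_\eta$ give (9).

Let $\beta=\sigma\alpha/(n\lambda_j)$, so that $\bar\sigma=\beta\,n/b$. Let $D=\nu-r\alpha^2$. Since $\lambda_j\ge\lambda$,
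$$r\alpha^2/\nu+\beta^2\nu\le\alpha^2\kappa^2\le1-\varepsilon,\qquad\text{so}\qquad D\ge\beta^2\nu^2+\varepsilon\nu .$$
By (5), (8) and (9),
$$\bar\sigma^2=n-M+O(\delta n)\ge D-O(\delta n)\ge\varepsilon n/4,\qquad0<n/b\le\bar\sigma^2+\mu+O(\delta n).$$
If $\mu\ge0$, then (9) gives
$$\frac{(n/b)^2}{\bar\sigma^2}\le n+(2\mu-M)+\frac{\mu^2}{\bar\sigma^2}+O\Big(\frac{\delta n}\varepsilon\Big)\le\nu+r\alpha^2+\frac{r^2\alpha^4}D+O\Big(\frac{\delta n}{\varepsilon^2}\Big)=\frac{\nu^2}D+O\Big(\frac{\delta n}{\varepsilon^2}\Big).$$
If $\mu<0$, the left side is at most $n+O(\delta n/\varepsilon)$. The same bound follows, because $n\le\nu+r\alpha^2\le\nu^2/D$.

Multiply by $\beta^2$, which is at most $2/n$. The left side becomes $1$, so
$$1\le\frac{\beta^2\nu^2}D+O(\delta/\varepsilon^2)\le1-\varepsilon+O(\delta/\varepsilon^2).$$
This contradicts the choice of $\delta$.

**The rank.** Let $\rho_j$ be the residual at $\lambda_j$, and let $a_j=\lambda_j\sqrt n/\|\rho_j\|$. The residual norm is nondecreasing in the regularization, so $a_{j+1}\le(1+\delta)a_j$. It is also at most $\|y\|\le\lambda\ell^{O(1)}$, so the last $a_j$ exceeds $2\omega$ if the grid is long enough.

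Suppose $a_0<(1+2\delta)\omega$. Then some $a_j$ lies in $[(1+2\delta)\omega,(1+4\delta)\omega]$. At this index $\|\rho_j\|\ge\lambda_j/(6d)$, so Lemma 4 applies, and $\alpha\approx a_j$ falls in the forbidden interval. We conclude that $a_0\ge(1+2\delta)\omega$.

If $\|\rho_0\|<\lambda/(6d)$, then $\|Z\|<1/2$, so $\hat\Theta=0$ and $\rho_0=y$. Since $\|y\|^2\sim(\sigma^2+\|\Theta^*\|_F^2)\chi_n^2/n$, we have $\|\Theta^*\|\le2\|y\|$ except with probability $Ce^{-cn}$. Both claims hold in this case.

Otherwise Lemma 4 applies at $\lambda$, with $\alpha\ge(1+\delta)\omega\ge s_{r+1}(Y)$. Hence $\operatorname{rank}\hat\Theta\le r$.

**The error.** Now $H_\perp$ has rank at most $r$, and $\|H\|_F^2\le(1+\delta)n$ by (5). Using (8),
$$\langle G,H\rangle\le\|G_T\|_F\|H_T\|_F+\sqrt r\,\|G_\perp\|\|H_\perp\|_F\le(1+O(\delta))\sqrt{(k+r\omega^2)n}\le\big(1-\varepsilon/4+O(\delta)\big)n .$$
Since $-\alpha\langle Z,H\rangle=\|H\|_F^2-\langle G,H\rangle$, relation (5) gives $n/b\ge\varepsilon n/8$. Therefore
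$$\|h\|\le\eta(\|G\|+\alpha)=O(\eta\alpha)=O(b\lambda)=O(\lambda/\varepsilon).\qquad\square$$

### B.4 Technical Lemmas

**Lemma 8.** *The function $\psi$ is $O(\sqrt d)$-Lipschitz, and $x\sqrt d=O(\psi(x))$ for $x\ge0$. With probability at least $1-Ce^{-cd}$,*
$$\big|\,\|\Gamma+xN\|-\psi(x)\,\big|\le\delta\,(1+x\sqrt d)\qquad\text{for all }x\ge0.\tag{10}$$

**Proof.** The covariance of $N$ has eigenvalues in $[1/L,L]$ on $T^\perp$. By (T1) and (T2), $\mathbb E\|N\|$ is of order $\sqrt d$, which gives the Lipschitz bound. Symmetry of $N$ and the triangle inequality give $\psi(x)\ge x\,\mathbb E\|N\|$.

For (10), consider $t\mapsto\|(1-t)\Gamma+tN/\sqrt d\|$ on $[0,1]$. We have $\|\Gamma\|\le L^2$, and $\|N\|=O(\sqrt d)$ except with probability $Ce^{-cd}$. On this event, the function and its mean are both $O(1)$-Lipschitz. Gaussian concentration on a net of size $O(1/\delta)$ shows that they differ by at most $\delta$ everywhere. Take $t=x\sqrt d/(1+x\sqrt d)$ and multiply by $1+x\sqrt d$. $\square$

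## C Technical Tools

**(T1) Gaussian matrices** (Vershynin, 2010). Let $G$ be a standard Gaussian $a\times b$ matrix with $a\ge b$. With probability at least $1-2e^{-t^2/2}$, its singular values lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$. The ratio $\mathbb E\|G\|/(\sqrt a+\sqrt b)$ is at most one, is bounded below by an absolute constant, and tends to one as $a\to\infty$.

**(T2) Concentration and comparison.** A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2K^2)}$. For $\delta\le1$, $\Pr[|\chi^2_m-m|>\delta m]\le2e^{-\delta^2m/8}$. By Jensen's inequality, the mean of any norm of a centered Gaussian vector increases with its covariance.

**(T3) Wishart matrices** (Muirhead, 1982, Section 3.2). Let $B$ have $m$ i.i.d. $\mathcal N(0,K)$ rows in $\mathbb R^j$, with $K\succ0$. Then
$$\mathbb E\det(B^\top B)=m(m-1)\cdots(m-j+1)\det K .$$
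If $m\ge j$ and $v\neq0$, then $v^\top K^{-1}v\,/\,v^\top(B^\top B)^{-1}v\sim\chi^2_{m-j+1}$.

**(T4) The trace norm.** If $\Theta=\hat U\hat S\hat V^\top$ is a compact singular value decomposition, then
$$\partial\|\Theta\|_*=\{\hat U\hat V^\top+Z':\ \hat U^\top Z'=0,\ Z'\hat V=0,\ \|Z'\|\le1\}.$$
In particular, if $Y=\Theta+\alpha Z$ with $\alpha>0$ and $Z\in\partial\|\Theta\|_*$, then $\Theta$ is obtained by soft-thresholding the singular values of $Y$ at $\alpha$.
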